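# Beating Chance Below the Capacity of a Linear Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to first order, how many examples are needed to predict a linear classifier in $\mathbb R^d$ better than chance when the input distribution is arbitrary and unknown. Existing guarantees require about $2d$ examples. This is Cover's capacity, below which almost every labeling of a generic sample is linearly separable. We show that the true threshold is $d$. For every fixed $\varepsilon\in(0,1)$, an efficient learner given $(1+\varepsilon)d$ examples has advantage $d^{-O(1/\varepsilon^2)}$ on every distribution, while $d-2$ examples guarantee no advantage at all. The learner reads a single label, and the threshold is unchanged by Massart noise. At sample sizes $\alpha d$ with $1<\alpha<2$, every worst-case leave-one-out guarantee is exponentially small, so independent sampling is essential. Our main tool is a random change of coordinates, computed from $(1+\varepsilon)d$ unlabeled points, that gives every hyperplane an inverse-polynomial expected margin on a fresh point.

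## 1 Introduction

Suppose you are watching the judge at a baking contest. Each cake arrives with a card listing a thousand measurements, and the judge accepts it exactly when some fixed weighted sum of them is positive. After fifteen hundred verdicts, a friend offers you an even-money bet on the next one. You can find weights that explain every verdict so far, but you could almost certainly have done the same had the judge been tossing a coin. Either verdict on the next cake may fit equally well. All you know about the cakes is that they are drawn independently from one population. Do you have an edge?

This is the problem of the sample complexity of weak learning, posed by Goldman, Kearns and Schapire [8], in the case of linear classifiers. There are two natural candidates for the answer. One is the dimension $d$, which is the number of unknown weights. The other is the capacity $2d$, at which linear separability begins to rule out a noticeable fraction of the labelings [4]. Helmbold and Warmuth [11] showed that slightly fewer than $2d$ examples suffice. To our knowledge, no distribution-free guarantee with a smaller leading constant has been given.

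We show that the answer is $d$. Our learner uses about $(1+\varepsilon)d$ unlabeled points to choose an inner product, and then compares the test point with one labeled example. This works if the target has a noticeable margin in the chosen inner product. Such a margin is easy to arrange on the sample itself. The difficulty is to obtain it on a fresh point, when the sample is barely large enough to span the space.

We rescale the sample by solving a random interpolation problem: find a linear map into $\mathbb R^L$, with $L\approx1/\varepsilon$, that sends each point onto a prescribed random line. The resulting scales make every point a bounded combination of the others. At the same time, replacing one point moves the entire vector of scales within a space of only $L$ dimensions. A few extra points can therefore stand in for the unseen one.

## 2 Related Work

Cover [4] counted the linearly separable labelings of points in general position and identified $2d$ as the capacity of a linear classifier. He also showed that, below capacity, a uniformly chosen separable labeling leaves the label of a new point undetermined with high probability. We use his count to show that worst-case leave-one-out guarantees stop at $2d$, although prediction from independent examples does not.

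Goldman, Kearns and Schapire [8] asked how much data is needed for an inverse-polynomial advantage over guessing. They showed that the VC dimension does not determine the answer, since with randomized hypotheses some classes of large dimension need only a constant number of examples. Helmbold and Warmuth [11] proved that $2d-\Omega(\sqrt{d\log d})$ examples suffice for every class of VC dimension $d$. Theirs is the closest earlier result, and we replace its leading constant by the optimal one for halfspaces. The one-inclusion error bound $d/(m+1)$ of Haussler, Littlestone and Warmuth [10] also becomes informative at $m=2d$. Hanneke [9] and Aden-Ali et al. [1] give PAC bounds that are optimal up to constant factors, and these take effect at larger multiples of $d$.

Forster [6] showed that vectors in general position can be transformed and normalized so that every hyperplane has an inverse-polynomial average margin. Diakonikolas, Kane and Tzamos [5] used such transforms, computed from polynomially many examples, to learn halfspaces with Massart noise. Franks and Moitra [7] analyzed the corresponding estimator for elliptical distributions. Once a margin is available, predicting by similarity to labeled examples is standard, as in the work of Balcan and Blum [3]. Our contribution is to obtain a margin from $(1+\varepsilon)d$ points without knowing the distribution.

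Schaffer [15] observed that accuracy in excess of chance sums to zero over all labelings. We use this conservation law in Theorem 4. Wolpert and Macready [16] and Montañez et al. [13] express performance through the alignment between a target and a vector averaged over an algorithm's behavior, and our proof of Theorem 2 measures advantage in the same way. We also borrow three technical ideas. The tensor lifting in Lemma 1 is of the kind introduced by Sarkaria [14]. The comparison of a Gaussian polynomial with its gradient is an elementary case of Kane's strong anticoncentration [12]. The maximum-volume basis in Lemma 2 is a barycentric spanner in the sense of Awerbuch and Kleinberg [2].

## 3 The Prediction Framework

### 3.1 The Learning Problem

Let $d\ge2$. A problem is a pair $(P,w)$, where $P$ is a distribution of examples $(x,y)\in\mathbb R^d\times\{-1,1\}$ and $w\in\mathbb R^d$ is the target. It has *signal* $\beta\in(0,1]$ if, almost surely,
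$$
\langle w,x\rangle\ne0\qquad\text{and}\qquad \mathbb E\big[\,y\operatorname{sign}\langle w,x\rangle\mid x\,\big]\ge\beta .
$$
The case $\beta=1$ is noiseless. The general case is Massart noise, in which each label is flipped with a probability that may depend on $x$ and is at most $(1-\beta)/2$.

### 3.2 The Learning Algorithm

A learner receives $m$ independent examples and the input of an independent test example $(x,y)$. It outputs a possibly randomized prediction $\hat y$. It is not given $P$, $w$ or $\beta$.

Our learner has an integer parameter $L\ge2$. Set
$$
r=\left\lceil\frac{d-1}{L-1}\right\rceil,\qquad n=Lr,\qquad m=n+L\le d+\frac d{L-1}+2L. \tag{1}
$$
We first describe it in the *regular case*, where $d=(L-1)r+1$ and $x$ has a density. The proof of Theorem 2 removes both conditions.

Split the sample into $n$ reference points $x_1,\dots,x_n$, then $L-1$ probes $x'_1,\dots,x'_{L-1}$, and one labeled example $(x^*,y^*)$. All other labels are discarded.

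1. Draw independent standard Gaussian vectors $v_1,\dots,v_n,v'_1,\dots,v'_{L-1}\in\mathbb R^L$ and a uniform index $J\in[n]=\{1,\dots,n\}$.
2. For each probe $p$, solve the square linear system
$$
Gx_j=u_jv_j\quad(j\in[n]),\qquad Gx'_p=v'_p \tag{2}
$$
for $G\in\mathbb R^{L\times d}$ and $u\in\mathbb R^n$. Call the resulting vector $u^{(p)}$.
3. Set
$$
t_j=\max_{1\le p\le L-1}\left|\frac{u^{(p)}_J}{u^{(p)}_j}\right|,\qquad S=\sum_{j=1}^n t_j^2\,x_jx_j^\top,\qquad \varphi(x)=\frac{S^{-1/2}x}{\|S^{-1/2}x\|}.
$$
4. Compute the score $s=y^*\langle\varphi(x^*),\varphi(x)\rangle$ and predict $+1$ with probability $(1+s)/2$.

By Lemma 1, each system (2) almost surely has a unique solution, with all $u_j\ne0$. Since $n\ge d$, the matrix $S$ is almost surely positive definite.

### 3.3 Measuring Performance

The *advantage* of a learner on a problem is
$$
\operatorname{Adv}=\Pr(\hat y=y)-\tfrac12,
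$$
where the probability is over the sample, the test example and the learner's randomness. Write $\operatorname{Adv}^*(m,d,\beta)$ for the supremum over learners of the infimum of the advantage over problems with signal $\beta$.

Halfspaces are *weakly learnable* from $m(d)$ examples if $\operatorname{Adv}^*$ is at least inverse polynomial in $d$. An advantage of $\gamma$ implies that, with probability at least $\gamma$, the learned randomized classifier has accuracy at least $1/2+\gamma/2$. When we discuss running time, real arithmetic, comparisons, square roots and random draws have unit cost.

## 4 Main Results

We first define the margin and the leave-one-out advantage. We then state the upper bound, the lower bound that matches it to first order, and the barrier at $2d$. All proofs are in the Appendix.

**Definition 1 (Margin).** For a positive definite matrix $S$ and nonzero vectors $w,x$, let
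$$
M_S(w,x)=\frac{|\langle w,x\rangle|}{\sqrt{w^\top Sw}\,\sqrt{x^\top S^{-1}x}} .
$$

This is the absolute cosine of the angle between $S^{1/2}w$ and $S^{-1/2}x$. The change of coordinates preserves $\langle w,x\rangle$, and hence the classifier, but it can alter the angle greatly.

**Definition 2 (Leave-One-Out Advantage).** Given $m+1$ fixed labeled points, hold out one uniformly at random and train on the rest. The leave-one-out advantage is the probability of predicting the held-out label correctly, minus $1/2$.

A lower bound on this quantity for every separable sample gives the same lower bound on the advantage for every noiseless problem. This is how the bound of [10] is proved.

**Theorem 1 (Margin From Few Unlabeled Points).** *In the regular case, let $S$ be the matrix of Section 3.2 and let $x$ be a fresh input. For every $w\ne0$,*
$$
\mathbb E\,M_S(w,x)\ge m^{-6L^2}.
$$

The matrix $S$ is computed without labels, so one construction serves every target. The bound does not depend on the distribution, however closely it concentrates around the decision boundary or around other subspaces.

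**Theorem 2 (Advantage Above the Dimension).** *For all $d,L\ge2$ and $m$ as in (1), there is a learner that uses $m$ examples, reads one label, runs in time polynomial in $m$, and satisfies*
$$
\operatorname{Adv}\ge\frac{\beta^2}{2}\,m^{-12L^2}
$$
*on every problem with signal $\beta$, for every $\beta\in(0,1]$.*

No density, general position or margin is assumed. Increasing $L$ brings the sample size closer to $d$, at the price of a larger exponent. Noise reduces the advantage by a factor $\beta^2$ and leaves the sample size unchanged.

**Theorem 3 (No Advantage Below the Dimension).** *If $m\le d-2$, then $\operatorname{Adv}^*(m,d,\beta)=0$ for every $\beta\in(0,1]$.*

This follows from a simple masking argument. With so few examples, the unknown weights can hide every label, including that of the test point.

**Corollary 1 (The Weak Learning Threshold for Halfspaces).** *Fix $\varepsilon\in(0,1)$. For all sufficiently large $d$ and all $\beta\in(0,1]$,*
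$$
\operatorname{Adv}^*\big(\lfloor(1-\varepsilon)d\rfloor,d,\beta\big)=0,\qquad
\operatorname{Adv}^*\big(\lfloor(1+\varepsilon)d\rfloor,d,\beta\big)\ge\beta^2d^{-C/\varepsilon^2},
$$
*where $C$ is an absolute constant.*

Weak learning therefore begins at one example per dimension, which is half the capacity. The threshold is the same for every signal that is at least inverse polynomial in $d$.

**Theorem 4 (The Leave-One-Out Barrier).** *Let $d\le m\le2d-1$, and fix $m+1$ points in $\mathbb R^d$, every $d$ of which are linearly independent. For every learner there is a linearly separable labeling on which its leave-one-out advantage is at most*
$$
\exp\!\left(-\frac{(2d-m)^2}{2m}\right).
$$

This is a direct consequence of Cover's count and Schaffer's conservation law. Together with Theorem 2, it separates the two models. At $m=\lfloor\alpha d\rfloor$ with $1<\alpha<2$, the best guarantee for fixed samples is exponentially small, while the best guarantee for independent samples is at least inverse polynomial. In particular, no choice of orientation can make the worst-case one-inclusion bound yield Theorem 2.

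## 5 Examples

### 5.1 Affine and Polynomial Thresholds

Polynomial threshold functions of degree $p$ in $q$ variables fit the framework as follows:

- $x$ is the vector of all monomials of degree at most $p$, including the constant one;
- $w$ is the vector of coefficients;
- $d=\binom{q+p}{p}$.

These inputs have no density in $\mathbb R^d$, but Theorem 2 does not need one. Thus $(1+\varepsilon)\binom{q+p}{p}$ examples suffice for an advantage that is inverse polynomial in $d$. For $p=1$ we obtain affine halfspaces. The problems in the proof of Theorem 3 have a constant first coordinate, so the threshold is sharp for affine halfspaces as well.

For a concrete comparison, suppose we have $1.5d$ noiseless examples and $d$ is large. Taking $L=4$ uses $m\le4d/3+8$ of them and gives advantage at least $m^{-192}/2$. By Theorem 4, a leave-one-out guarantee that uses all $1.5d$ examples is at most $e^{-d/12}$. The comparison is asymptotic, and we have not optimized the exponent.

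### 5.2 Nearly Random Labels

Suppose each label is flipped with probability $1/2-1/d$, so that $\beta=2/d$. The target itself then has advantage $1/d$. The usual uniform convergence bound has an error term of order $\sqrt{d/m}$, and so certifies a positive advantage only when $m$ is of order $d^3$. Theorem 2 gives an inverse-polynomial advantage from $(1+\varepsilon)d$ examples, as it does without noise.

## 6 Conclusion

For linear classifiers under an arbitrary unknown distribution, the threshold for predicting better than chance is the dimension. Between the dimension and the capacity, consistency with the labels says almost nothing, but independence of the examples still yields an inverse-polynomial advantage. Unlabeled points supply the geometry, and one label supplies the direction.

Two finer questions remain. We do not know whether $d+o(d)$ examples give an advantage $d^{-C}$ with a fixed exponent $C$, or whether $\alpha d$ examples give a constant advantage for some $\alpha<2$. Our argument relies on linear structure and makes no claim about general VC classes.

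## References

1. Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., Zhivotovskiy, N.: Optimal PAC bounds without uniform convergence. In: FOCS (2023)
2. Awerbuch, B., Kleinberg, R.: Online linear optimization and adaptive routing. Journal of Computer and System Sciences 74 (2008)
3. Balcan, M.F., Blum, A.: On a theory of learning with similarity functions. In: ICML (2006)
4. Cover, T.M.: Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. IEEE Transactions on Electronic Computers 14 (1965)
5. Diakonikolas, I., Kane, D.M., Tzamos, C.: Forster decomposition and learning halfspaces with noise. In: NeurIPS (2021)
6. Forster, J.: A linear lower bound on the unbounded error probabilistic communication complexity. Journal of Computer and System Sciences 65 (2002)
7. Franks, C., Moitra, A.: Rigorous guarantees for Tyler's M-estimator via quantum expansion. In: COLT (2020)
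8. Goldman, S.A., Kearns, M.J., Schapire, R.E.: On the sample complexity of weak learning. In: COLT (1990)
9. Hanneke, S.: The optimal sample complexity of PAC learning. Journal of Machine Learning Research 17 (2016)
10. Haussler, D., Littlestone, N., Warmuth, M.K.: Predicting {0,1}-functions on randomly drawn points. Information and Computation 115 (1994)
11. Helmbold, D.P., Warmuth, M.K.: On weak learning. Journal of Computer and System Sciences 50 (1995)
12. Kane, D.M.: A structure theorem for poorly anticoncentrated Gaussian chaoses and applications to the study of polynomial threshold functions. In: FOCS (2012)
13. Montañez, G.D., Hayase, J., Lauw, J., Macias, D., Trikha, A., Vendemiatti, J.: The futility of bias-free learning and search. arXiv preprint (2019)
14. Sarkaria, K.S.: Tverberg's theorem via number fields. Israel Journal of Mathematics 79 (1992)
15. Schaffer, C.: A conservation law for generalization performance. In: ICML (1994)
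16. Wolpert, D.H., Macready, W.G.: No free lunch theorems for optimization. IEEE Transactions on Evolutionary Computation 1 (1997)

## 7 Appendix: Proofs

In the three lemmas and the proof of Theorem 1 we have $d=(L-1)r+1$ and $n=Lr$. We write
$$
k=n+1=d+r,\qquad K=16k^3 .
$$
Note that $3\le k\le m$ and $L\le n\le k$.

**Lemma 1 (Random Interpolation Balances a Sample).** *Let $x_0,\dots,x_n\in\mathbb R^d$ be such that every $d$ of them are linearly independent. Let $v_0,\dots,v_n\in\mathbb R^L$ be independent standard Gaussian vectors.*

*(a) Almost surely, the pairs $(G,u)\in\mathbb R^{L\times d}\times\mathbb R^k$ with $Gx_j=u_jv_j$ for all $0\le j\le n$ form a one-dimensional space, and each nonzero solution has $u_j\ne0$ for all $j$.*

*(b) With probability at least $1/2$, a nonzero solution has the following property for every $i$: there are coefficients $|c_j|\le K$ with*
$$
\frac{x_i}{u_i}=\sum_{j\ne i}c_j\frac{x_j}{u_j}. \tag{3}
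$$

*Proof.* The space of dependencies $\Lambda=\{\lambda\in\mathbb R^k:\sum_j\lambda_jx_j=0\}$ has dimension $k-d=r$. Write a basis of $\Lambda$ as the rows of a matrix, and let $q_0,\dots,q_n\in\mathbb R^r$ be its columns. Then
$$
\Lambda=\{(\langle b,q_j\rangle)_j:b\in\mathbb R^r\}.
$$
Any $r$ of the $q_j$ are linearly independent. Otherwise a nonzero dependency would vanish at $r$ indices, and so would involve at most $d$ points.

The $x_j$ span $\mathbb R^d$. For a given $u$, a matrix $G$ with $Gx_j=u_jv_j$ for all $j$ is therefore unique if it exists. It exists exactly when $\sum_j\lambda_ju_jv_j=0$ for all $\lambda\in\Lambda$, that is, when
$$
\sum_{j=0}^n u_j\,v_jq_j^\top=0 .
$$

The $Lr+1$ matrices $v_jq_j^\top$ lie in a space of dimension $Lr$. Let $\Delta_i$ be $(-1)^i$ times the determinant of those with $j\ne i$, regarded as vectors. It is linear in each $v_j$ with $j\ne i$ and does not depend on $v_i$.

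The polynomial $\Delta_i$ is not identically zero. To see this, split the indices $j\ne i$ into $L$ groups of size $r$, and let $v_j$ be the $\ell$th standard basis vector on the $\ell$th group. The resulting matrices are linearly independent. Hence all $\Delta_i$ are nonzero almost surely. Cramer's rule gives the polynomial identity
$$
\sum_{j=0}^n\Delta_j\,v_jq_j^\top=0, \tag{4}
$$
and almost surely the solutions $u$ are exactly the multiples of $(\Delta_0,\dots,\Delta_n)$. This proves (a).

For (b), let $\nabla_j$ denote the gradient in $v_j$. For $j\ne i$ we have $\Delta_i=\langle v_j,\nabla_j\Delta_i\rangle$, where $\nabla_j\Delta_i$ is independent of $v_j$ and almost surely nonzero. Thus $\Delta_i/\|\nabla_j\Delta_i\|$ is standard Gaussian, and its absolute value is below $1/(4k^2)$ with probability at most $1/(4k^2)$. By Markov's inequality, $\sum_j\|v_j\|^2\le4kL\le4k^2$ with probability at least $3/4$. A union bound shows that, with probability at least $1/2$,
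$$
\|\nabla_j\Delta_i\|\le4k^2|\Delta_i|\quad\text{and}\quad\|v_j\|\le2k\qquad\text{for all }i,j. \tag{5}
$$

Fix an outcome that satisfies (5) and has all $\Delta_j\neq0$. Fix $i$ and any index $o\ne i$. The matrices $Z_j=\Delta_jv_jq_j^\top$ with $j\ne o$ form a basis of $\mathbb R^{L\times r}$. So there is a matrix $\Phi$ such that, in the entrywise inner product,
$$
\langle\Phi,Z_i\rangle=1,\qquad\langle\Phi,Z_j\rangle=0\quad(j\notin\{i,o\}).
$$
By (4), $\langle\Phi,Z_o\rangle=-1$.

Differentiate (4) with respect to $v_j$ in a direction $e\in\mathbb R^L$, and take the inner product of the result with $\Phi$. This gives
$$
\frac{\langle e,\nabla_j\Delta_i\rangle}{\Delta_i}-\frac{\langle e,\nabla_j\Delta_o\rangle}{\Delta_o}+\Delta_j\langle e,\Phi q_j\rangle=0 .
$$
Since $e$ is arbitrary, (5) yields $\|\Delta_j\Phi q_j\|\le8k^2$ for every $j$.

Now set $\lambda_j=v_i^\top\Phi q_j$. Then $\lambda\in\Lambda$. Moreover $\lambda_i\Delta_i=\langle\Phi,Z_i\rangle=1$, and $|\lambda_j\Delta_j|\le2k\cdot8k^2=K$ for all $j$. Rearranging
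$$
\sum_j(\lambda_j\Delta_j)\frac{x_j}{\Delta_j}=0
$$
gives (3) for $u=(\Delta_j)_j$, and hence for every nonzero multiple of it. ∎

**Lemma 2 (Few Patterns of Magnitudes).** *Let $U\subseteq\mathbb R^n$ be a subspace of dimension $L$. The vectors of $U$ with no zero coordinate can be partitioned into at most $(nL)^{2L}$ Borel sets, called types, with the following property. For each type there are indices $a_1,\dots,a_L\in[n]$, a map $\mu:[n]\to[L]$ and numbers $b_j>0$ such that every $u$ of that type satisfies*
$$
b_j\,|u_{a_{\mu(j)}}|\le|u_j|\le L\,b_j\,|u_{a_{\mu(j)}}|\qquad\text{for all }j\in[n]. \tag{6}
$$

*Proof.* Let $f_1,\dots,f_n$ be the coordinate functionals restricted to $U$. They span the dual space of $U$, in which we fix a basis for computing determinants. Given $u$, choose $a=(a_1,\dots,a_L)$ to maximize
$$
\left|\det\left(\frac{f_{a_1}}{u_{a_1}},\dots,\frac{f_{a_L}}{u_{a_L}}\right)\right|,
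$$
breaking ties lexicographically. The maximum is positive, so we may write $f_j=\sum_\ell b_{j\ell}f_{a_\ell}$. The coefficients $b_{j\ell}$ depend only on $a$.

Replacing $a_\ell$ by $j$ multiplies the determinant by $b_{j\ell}u_{a_\ell}/u_j$. By maximality, $|b_{j\ell}u_{a_\ell}|\le|u_j|$. On the other hand, $u_j=\sum_\ell b_{j\ell}u_{a_\ell}$. Let $\mu(j)$ be the first index $\ell$ that maximizes $|b_{j\ell}u_{a_\ell}|$, and let $b_j=|b_{j\mu(j)}|$. Then (6) holds, and $b_j>0$ because $u_j\ne0$. Define the type of $u$ to be $(a,\mu)$.

There are at most $n^L$ choices of $a$. Given $a$, the map $\mu$ is determined by the signs of the $H=n\binom L2$ linear functions
$$
\theta\mapsto|b_{j\ell}|\theta_\ell-|b_{j\ell'}|\theta_{\ell'}\qquad(j\in[n],\ \ell<\ell')
$$
at the point $\theta=(|u_{a_1}|,\dots,|u_{a_L}|)$.

Let $F(H,L)$ be the largest number of sign patterns in $\{-,0,+\}^H$ realized by $H$ affine functions on $\mathbb R^L$. Adding one function at a time gives the usual recurrence $F(H,L)\le F(H-1,L)+2F(H-1,L-1)$. Hence
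$$
F(H,L)\le\sum_{i=0}^L2^i\binom Hi\le(2H+1)^L\le(nL^2)^L .
$$
The number of types is at most $n^L(nL^2)^L=(nL)^{2L}$. ∎

**Lemma 3 (One of $L$ Vectors Is Dominated).** *Let $u^{(0)},\dots,u^{(L-1)}$ have the same type, and let $J\in[n]$. There is an index $p\in\{0,\dots,L-1\}$ such that*
$$
\left|\frac{u^{(p)}_J}{u^{(p)}_j}\right|\le L^2\max_{p'\ne p}\left|\frac{u^{(p')}_J}{u^{(p')}_j}\right|\qquad\text{for all }j\in[n]. \tag{7}
$$

*Proof.* Put $\rho^{(p)}_\ell=\big|u^{(p)}_{a_{\mu(J)}}/u^{(p)}_{a_\ell}\big|$. By (6),
$$
\frac1L\cdot\frac{b_J}{b_j}\,\rho^{(p)}_{\mu(j)}\le\left|\frac{u^{(p)}_J}{u^{(p)}_j}\right|\le L\cdot\frac{b_J}{b_j}\,\rho^{(p)}_{\mu(j)} .
$$
For each of the $L-1$ values $\ell\ne\mu(J)$, mark one index $p$ that maximizes $\rho^{(p)}_\ell$. Some $p$ is left unmarked, and it satisfies $\rho_\ell^{(p)}\le\max_{p'\ne p}\rho^{(p')}_\ell$ for all $\ell\neq\mu(J)$. The same holds for $\ell=\mu(J)$, where all the ratios equal $1$. The two displayed bounds now give (7). ∎

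**Theorem 1 (Margin From Few Unlabeled Points).** *In the regular case, $\mathbb E\,M_S(w,x)\ge m^{-6L^2}$ for every $w\neq0$.*

*Proof.* Write $h(x)=|\langle w,x\rangle|$. Since the inputs have a density, almost surely $h$ is positive on all of them and every $d$ of them are linearly independent.

Let $R=(x_j,v_j)_{j\in[n]}$ be the reference data. Let $\omega=(x_0,v_0)$ consist of an independent input and an independent standard Gaussian vector. By Lemma 1(a), there is almost surely a unique solution $(G,u)$ with $u_0=1$. Write $u(\omega)=(u_1,\dots,u_n)$. This vector lies in the subspace
$$
U=\{u\in\mathbb R^n:\text{some }G\text{ satisfies }Gx_j=u_jv_j\text{ for all }j\in[n]\},
$$
which depends only on $R$.

Almost surely $\dim U=L$. Indeed, the solutions $(G,u)$ of the equations defining $U$ form a space of dimension at least $Ld+n-Ln=L$. By Lemma 1(a), the map $(G,u)\mapsto Gx_0\in\mathbb R^L$ is injective on this space. Finally, $u$ determines $G$, because $x_1,\dots,x_n$ span $\mathbb R^d$.

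*Step 1: good pairs.* Call $\omega$ *good* if $u=u(\omega)$ satisfies both
$$
x_0=\sum_{j=1}^nc_j\frac{x_j}{u_j}\quad\text{for some }|c_j|\le K, \tag{8}
$$
$$
\frac{h(x_j)}{|u_j|}\le h(x_0)\quad\text{for all }j\in[n]. \tag{9}
$$
For $0\le i\le n$, let $A_i$ be the event that (3) holds for $i$ with $|c_j|\le K$ and that $i$ maximizes $h(x_j)/|u_j|$ over $0\le j\le n$. These events do not depend on how the solution is normalized, and $A_0$ is the event that $\omega$ is good.

By Lemma 1(b), some $A_i$ occurs with probability at least $1/2$. The $k$ pairs $(x_j,v_j)$ are independent and identically distributed, so the events $A_i$ are equally likely. Therefore
$$
\Pr(\omega\text{ is good})\ge\frac1{2k}. \tag{10}
$$

*Step 2: the probes stand in for the test point.* Fix $R$. Define the *class* of a good $\omega$ to consist of two things: the type of $u(\omega)$ from Lemma 2, and the first index in $[n]$ that maximizes $h(x_j)/|u_j|$. We call the latter its *top index*. There are at most $N=n(nL)^{2L}\le k^{4L+1}$ classes. Let $\pi_c$ be the conditional probability, given $R$, that $\omega$ is good and has class $c$.

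Let $\omega_p=(x'_p,v'_p)$ for $1\le p\le L-1$. Let $\omega_0$ consist of the fresh input $x$ and an independent Gaussian vector used only in the analysis. Given $R$, these $L$ pairs are independent copies of $\omega$. The algorithm computes $u^{(p)}=u(\omega_p)$ for $p\geq1$, and we put $u^{(0)}=u(\omega_0)$.

Let $E$ be the event that:

- all $L$ pairs are good and have the same class;
- the algorithm's index $J$ is the top index of that class;
- inequality (7) holds with $p=0$.

Given $R$, the first condition has probability $\sum_c\pi_c^L$. The second then has probability $1/n$. Given both, the pairs are exchangeable, so by Lemma 3 the third has probability at least $1/L$. By convexity,
$$
\Pr(E\mid R)\ge\frac1{nL}\sum_c\pi_c^L\ge\frac{\big(\sum_c\pi_c\big)^L}{nL\,N^{L-1}} .
$$
Averaging over $R$, and using Jensen's inequality with (10), gives
$$
\Pr(E)\ge\frac{(2k)^{-L}}{nL\,N^{L-1}}\ge k^{-2L-2-(4L+1)(L-1)}=k^{-(4L^2-L+1)}. \tag{11}
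$$

*Step 3: the margin on $E$.* Since $J$ is the top index of every probe, we have $h(x_j)\,|u^{(p)}_J/u^{(p)}_j|\le h(x_J)$ for all $j$ and all $p\ge1$. Hence $t_jh(x_j)\le h(x_J)$, and
$$
w^\top Sw=\sum_{j=1}^nt_j^2h(x_j)^2\le n\,h(x_J)^2 . \tag{12}
$$

Write $u=u^{(0)}$. Inequality (7) with $p=0$ says that $|u_J/u_j|\le L^2t_j$ for all $j$. By (8),
$$
x=\sum_{j=1}^n\xi_j\,t_jx_j,\qquad\text{where}\quad|\xi_j|=\frac{|c_j|}{|u_j|\,t_j}\le\frac{KL^2}{|u_J|}.
$$
Let $B$ be the matrix with columns $t_jx_j$, so that $S=BB^\top$ and $x=B\xi$. The matrix $B^\top(BB^\top)^{-1}B$ is an orthogonal projection, so
$$
x^\top S^{-1}x\le\|\xi\|^2\le\frac{nK^2L^4}{u_J^2}. \tag{13}
$$

Combining (12) and (13), and applying (9) with $j=J$, we find that on $E$
$$
M_S(w,x)\ge\frac{h(x)\,|u_J|}{nKL^2\,h(x_J)}\ge\frac1{nKL^2}\ge\frac1{16k^6}\ge k^{-9}.
$$
The margin is always nonnegative. By (11), and since $L\ge2$,
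$$
\mathbb E\,M_S(w,x)\ge k^{-(4L^2-L+10)}\ge k^{-6L^2}\ge m^{-6L^2}. \qquad\blacksquare
$$

**Theorem 2 (Advantage Above the Dimension).** *An efficient learner that reads one label has $\operatorname{Adv}\ge\frac12\beta^2m^{-12L^2}$ on every problem with signal $\beta$.*

*Proof.* Consider first the regular case, and let $b=\mathbb E[\,y\varphi(x)\mid S\,]$. The labeled example and the test example are identically distributed, independent of each other, and independent of $S$. Therefore
$$
\operatorname{Adv}=\tfrac12\,\mathbb E\big\langle y^*\varphi(x^*),\,y\varphi(x)\big\rangle=\tfrac12\,\mathbb E\|b\|^2\ge\tfrac12\big(\mathbb E\|b\|\big)^2 . \tag{14}
$$
The unit vector $\hat w=S^{1/2}w/\|S^{1/2}w\|$ satisfies $\langle\hat w,\varphi(x)\rangle=\operatorname{sign}\langle w,x\rangle\,M_S(w,x)$. By the signal condition,
$$
\|b\|\ge\langle\hat w,b\rangle\ge\beta\,\mathbb E[M_S(w,x)\mid S]. \tag{15}
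$$
Theorem 1 now gives the bound.

In general, pad $w$ and all inputs with zeros to dimension $(L-1)r+1$. For $\sigma>0$, replace each input $x$, including the test input, by $\tilde x=x+\sigma g$, where each input has its own independent standard Gaussian vector $g$. The perturbed inputs are in the regular case, so Theorem 1 applies to them.

Let $\delta_\sigma$ be the probability that $\langle w,\tilde x\rangle$ and $\langle w,x\rangle$ have different signs. Since $\langle w,x\rangle\neq0$ almost surely, $\delta_\sigma\to0$ as $\sigma\to0$. Because $g$ is independent of $(x,y)$, inequality (15) becomes
$$
\|b\|\ge\mathbb E\big[y\operatorname{sign}\langle w,x\rangle\,M_S(w,\tilde x)\mid S\big]-2\delta_\sigma\ge\beta\,\mathbb E[M_S(w,\tilde x)\mid S]-2\delta_\sigma .
$$
By (14), the lower limit of the advantage as $\sigma\to0$ is at least $\frac12\beta^2m^{-12L^2}$.

It remains to obtain a single learner that works for all problems. Fix the data and the random draws, and regard $\sigma$ as a variable. The computation is almost surely well defined at $\sigma=1$. Hence the determinants and numerators that must be nonzero are nonzero polynomials in $\sigma$, and each $u_j^{(p)}$ is a nonzero rational function of $\sigma$.

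For all sufficiently small $\sigma>0$, the maximum defining each $t_j$ is attained by a fixed probe. On this range the entries of $S$ are rational functions of $\sigma$, and the score is
$$
s(\sigma)=\frac{y^*\,(\tilde x^*)^\top S^{-1}\tilde x}{\sqrt{\big((\tilde x^*)^\top S^{-1}\tilde x^*\big)\big(\tilde x^\top S^{-1}\tilde x\big)}} .
$$
Its square is a bounded rational function and its sign is eventually constant. So $s(\sigma)$ has a limit in $[-1,1]$ as $\sigma\downarrow0$. The learner uses this limit as its score. By dominated convergence, its advantage is at least $\frac12\beta^2m^{-12L^2}$.

By Cramer's rule, all the rational functions above have degree polynomial in $m$. Their numerators and denominators can be computed by evaluating determinants and interpolating. The comparisons for small $\sigma$ and the final limit are read from the lowest-order coefficients. The running time is therefore polynomial in $m$. ∎

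**Theorem 3 (No Advantage Below the Dimension).** *If $m\le d-2$, then $\operatorname{Adv}^*(m,d,\beta)=0$.*

*Proof.* Guessing has advantage $0$, so we need only the upper bound. Let $\xi\in\mathbb R^{d-1}$ have first coordinate $1$ and independent standard Gaussian remaining coordinates. Let $y$ be an independent uniform sign. For $\theta\in\mathbb R^{d-1}$, put
$$
x=\big(\xi,\ \langle\theta,\xi\rangle+y\big),\qquad w=(-\theta,1).
$$
Then $\langle w,x\rangle=y$. The problem is noiseless, and so has signal $\beta$ for every $\beta\le1$.

Draw $\theta\sim\mathcal N(0,\tau^2I)$. Let $\Xi$ be the matrix whose rows are the vectors $\xi$ of the $m$ training inputs and the test input. Since $m+1\le d-1$, it almost surely has full row rank. Given $\Xi$ and the vector $\mathbf y$ of all $m+1$ labels, the last coordinates of the inputs have law $\mathcal N(\mathbf y,\tau^2\Xi\Xi^\top)$.

Flipping the test label shifts the mean by a fixed vector. The total variation distance between the two resulting laws tends to $0$ as $\tau\to\infty$. The advantage of any learner, averaged over $\theta$, is at most half the expectation of this distance, which tends to $0$ by dominated convergence. The learner's infimum over $\theta$ is therefore at most $0$. ∎

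**Corollary 1 (The Weak Learning Threshold for Halfspaces).**

*Proof.* For large $d$ we have $\lfloor(1-\varepsilon)d\rfloor\le d-2$, so the first statement follows from Theorem 3. For the second, apply Theorem 2 with $L=\lceil2/\varepsilon\rceil+1$ and ignore any surplus examples. By (1), $m\le(1+\varepsilon)d\le2d$ for large $d$. The advantage is then at least $\frac12\beta^2(2d)^{-12L^2}$, and $L\le4/\varepsilon$. ∎

**Theorem 4 (The Leave-One-Out Barrier).**

*Proof.* Cover's theorem [4] states that if every $d$ of the $m+1$ points are linearly independent, then exactly $2\sum_{i=0}^{d-1}\binom mi$ labelings are strictly separable by a hyperplane through the origin. This is a fraction $1-\kappa$ of all labelings, where
$$
\kappa=\Pr\big(\operatorname{Bin}(m,\tfrac12)\ge d\big).
$$

Fix the held-out point, and pair each labeling with the one that differs from it only at that point. The learner sees the same data under both, so its two success probabilities sum to $1$. The leave-one-out advantages of all labelings therefore sum to zero.

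Each nonseparable labeling has advantage at least $-1/2$. The average over separable labelings is thus at most $\kappa/(2(1-\kappa))$. For $m\le2d-1$ we have $\kappa\le1/2$, so some separable labeling has advantage at most $\kappa$. Hoeffding's inequality gives $\kappa\le\exp\big(-(2d-m)^2/(2m)\big)$. ∎
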